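# Semidefinite Programs and Almost Commuting Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans and Rendl showed that a semidefinite program with commuting data matrices of order $n$ reduces to a linear program in $n$ variables. We prove that this reduction is stable. If the $m+1$ data matrices have commutators of spectral norm at most $\varepsilon$, then a change of $O(\sqrt{m\varepsilon})$ in each of them makes the program equivalent, for every right-hand side, to a linear program in at most $n$ variables. The implied constant is absolute, and the data need not be close to any commuting family. An example built on the Hamming scheme shows that this order is optimal among bounds independent of $n$.

**Key words:** semidefinite programming, linear programming, almost commuting matrices, Hamming scheme

## 1 Introduction

Some semidefinite programs (SDP) are linear programs (LP) in disguise. Real symmetric matrices $M_0,\dots,M_m$ of order $n$ and a vector $b$ define the dual pair

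$$\text{(SDP-P)}\quad \max\langle M_0,X\rangle\ \text{ such that } \langle M_j,X\rangle=b_j\ (j\ge1),\ X\succeq0,$$

$$\text{(SDP-D)}\quad \min b^Ty\ \text{ such that } Z:=\sum_{j\ge1}y_jM_j-M_0\succeq0.$$

Goemans and Rendl [7, Theorem 1] proved that if the $M_j$ commute, then this pair is equivalent to an LP in $n$ variables and its dual. Feasibility of both programs is then enough for optimal solutions to exist and for the duality gap to vanish.

Their theorem has been extended in several ways. Gatermann and Parrilo [6] used group symmetry to split an SDP into smaller blocks, and Permenter and Parrilo [13] gave a more general reduction based on Jordan algebras. Ramana [14], and later Bhardwaj, Rostalski and Sanyal [1], described the matrix inequalities that define polyhedra. All these results require exact structure in the data. De Roux, Carr and Ravi [5] used commutativity as a guide for building LP relaxations of individual instances.

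In this note we ask what remains of the reduction when the commutators are only small. One might hope to move the data to a nearby commuting family. For two Hermitian matrices this is possible by a theorem of Lin [11]. Kachkovskiy and Safarov [10] found the optimal square root rate, and Loring and Sørensen [12] treated real pairs. Chao, Reichardt, Sutherland and Vidick [3] showed that it is also possible for $m$ projections with commutators of norm at most $1/(32m)$. In general, however, no such bound independent of $n$ exists. Davidson [4] proved this for three Hermitian matrices, and Boersema, Loring and Ruiz [2] for five real symmetric matrices. For arbitrary families, the closest earlier result we know is the approximate joint measurement of Hastings [8]. In our setting it leads only to a relaxation, whose number of variables can be exponential in $m$.

We measure the failure of commutativity by

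$$\gamma:=\max\Big\{\max_j\sum_k\|[M_j,M_k]\|,\ \Big(\sum_{j,k}\|[M_j,M_k]\|^2\Big)^{1/2}\Big\}.\tag{1}$$

If every commutator has norm at most $\varepsilon$, then $\gamma\le\sqrt2\,m\varepsilon$. We obtain two results.

- Every family $M_0,\dots,M_m$ lies within $C\sqrt\gamma$ of a family for which the LP reduction, with at most $n$ variables, and the duality statement above hold exactly. Here $C$ is an absolute constant. The case $\gamma=0$ is the theorem of Goemans and Rendl. The LP can be found in randomized polynomial time, if real arithmetic and spectral decompositions are exact (Sections 3 and 4).
- For each $m\ge2$ and $\varepsilon>0$ there are data of order $n=2^m$, with $\gamma=m\varepsilon$, for which an error of order $\sqrt{m\varepsilon}$ is unavoidable. This remains so if the LP may have $n^k$ columns for a fixed $k$ (Section 5).

**Notation:** We write $\langle A,B\rangle=\operatorname{tr}AB$ and $[A,B]=AB-BA$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. An isometry is a matrix $U$ with $U^TU=I$. Distances between integer points are taken in the maximum norm.

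## 2 Resolutions of the Identity

Symmetric matrices $F_1,\dots,F_r$ of order $n$ form a *norm-one resolution* if they have the following properties.

F1. $F_i\succeq0$,

F2. $\sum_iF_i=I$,

F3. there are unit vectors $q_i$ with $F_iq_i=q_i$.

The name comes from the theory of quantum measurement [9]. The $F_i$ need not commute. By F1 and F2 we have $\|\sum_i\alpha_iF_i\|\le\max_i|\alpha_i|$ for real $\alpha_i$. Since $\sum_{l\ne i}q_i^TF_lq_i=0$, we also have $F_lq_i=0$ for $l\ne i$. Hence the $q_i$ are orthonormal and $r\le n$.

These properties are all that the argument of [7] needs. Suppose that

$$M_j=\sum_ia_{ji}F_i,\qquad j=0,\dots,m.\tag{2}$$

Put $c_i:=a_{0i}$ and $A:=(a_{ji})_{j\ge1}$, and consider

$$\text{(LP-P)}\quad\max c^Tx\ \text{ such that } Ax=b,\ x\ge0,$$

$$\text{(LP-D)}\quad\min b^Ty\ \text{ such that } z:=A^Ty-c\ge0.$$

If $X$ is feasible for (SDP-P), then $x_i:=\langle F_i,X\rangle$ is feasible for (LP-P) and has the same value. In the other direction we use

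$$X=\sum_ix_iq_iq_i^T,\qquad Z=\sum_iz_iF_i.\tag{3}$$

The first formula turns a feasible $x$ into a feasible $X$ of the same value. The second gives the slack matrix of $y$. Since $q_i^TZq_i=z_i$, we have $Z\succeq0$ exactly when $z\ge0$. The two pairs of programs are thus equivalent, and LP duality carries over. The form (2) is an instance of Ramana's decomposition into a diagonal block and a redundant block [14].

To approximate a given family by one of the form (2), we need two standard estimates. In both, $S$ and $T$ are symmetric and $B$ is rectangular.

The first concerns Löwdin's symmetric orthogonalization. If $\frac12I\preceq B^TB\preceq I$, then the isometry $\widehat B:=B(B^TB)^{-1/2}$ satisfies

$$\|S\widehat B-\widehat BT\|\le5\,\|SB-BT\|.\tag{4}$$

To see this, put $G:=B^TB$ and $R:=SB-BT$, so that $[T,G]=B^TR-R^TB$. The binomial series $G^{-1/2}=\sum_k\alpha_k(I-G)^k$ has nonnegative coefficients, and $\|I-G\|\le\frac12$. Therefore

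$$\|[T,G^{-1/2}]\|\le\sum_kk\alpha_k2^{1-k}\|[T,G]\|=\sqrt2\,\|[T,G]\|\le2\sqrt2\,\|R\|.$$

Now (4) follows from $S\widehat B-\widehat BT=RG^{-1/2}+B[T,G^{-1/2}]$.

The second concerns a smooth rounding of eigenvalues. Fix a real $C^\infty$ function $g$ that vanishes outside $(-1,1)$ and satisfies $\sum_{s\in\mathbb Z}g(x-s)^2=1$. It can be obtained by normalizing a bump function that is positive on $(-1,1)$. Let $\Sigma$ be a finite set of integers containing all those within distance 1 of the spectra under consideration. Then

$$V(T):v\mapsto\sum_{s\in\Sigma}g(T-sI)v\otimes e_s$$

is an isometry. There is a constant $\kappa\ge1$, depending only on $g$, such that for every $B$

$$\|V(S)B-(B\otimes I)V(T)\|\le\kappa\,\|SB-BT\|.\tag{5}$$

Indeed, Poisson summation gives

$$h_\theta(x):=\sum_{s\in\mathbb Z}e^{\mathrm is\theta}g(x-s)=\sum_{\xi\in\theta+2\pi\mathbb Z}\hat g(\xi)e^{\mathrm i\xi x},\qquad \hat g(\xi):=\int g(x)e^{-\mathrm i\xi x}dx.$$

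Differentiating $e^{\mathrm i\xi S}Be^{-\mathrm i\xi T}$ in $\xi$ shows that $\|e^{\mathrm i\xi S}B-Be^{\mathrm i\xi T}\|\le|\xi|\,\|SB-BT\|$. As $\hat g$ decays rapidly, we get $\|h_\theta(S)B-Bh_\theta(T)\|\le\kappa\|SB-BT\|$ with one $\kappa$ for all $\theta$. By Parseval's identity, $\|(V(S)B-(B\otimes I)V(T))v\|^2$ is the mean of $\|(h_\theta(S)B-Bh_\theta(T))v\|^2$ over $\theta\in[0,2\pi]$. This proves (5).

## 3 Recording Approximate Eigenvalues

We now round the matrices one after another and record the results. Successive smooth measurements appear in [8]. Our control of the commutators along the way is a smooth version of the sequential block-diagonalization in [3].

If $\gamma=0$, a common eigenbasis gives (2) with $F_i=q_iq_i^T$. So let $\gamma>0$. After dividing all matrices by $\kappa\sqrt{80\gamma}$, we may assume that $\gamma=1/(80\kappa^2)$. Put $d:=m+1$, and let $N_1,\dots,N_{2d}$ be the list $M_0,\dots,M_m$ written twice, so that $N_{d+j}=N_j$. Let $\Sigma$ consist of the integers of absolute value at most $1+\max_j\|N_j\|$.

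We first fix a budget for the errors. There is a symmetric matrix $\eta$ with nonnegative entries such that

$$\eta_{jl}=\kappa\Big(\|[N_j,N_l]\|+2\sum_h\eta_{jh}\eta_{lh}\Big),\qquad\sum_h\eta_{jh}\le\frac1{20\kappa},\qquad\|\eta\|_F\le\frac1{20\kappa}.\tag{6}$$

To find it, iterate the first equation starting from $\eta=0$. The iterates increase entrywise. The maximum row sum and the Frobenius norm are submultiplicative, and both are at most $2\gamma$ for the matrix $(\|[N_j,N_l]\|)$. The two bounds are therefore preserved, because $\frac1{40\kappa}+\frac1{200\kappa}\le\frac1{20\kappa}$. The limit satisfies (6).

Let $H_k:=\mathbb R^n\otimes(\mathbb R^\Sigma)^{\otimes k}$, viewed as the space of functions from $\Sigma^k$ to $\mathbb R^n$. An operator on $H_j$ also acts on $H_k$ for $k>j$, by leaving the later coordinates alone. Starting from $U_0:=I$, we define isometries $U_k:\mathbb R^n\to H_k$ for $k\le 2d$ by

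$$T_{j,k}:=U_k^TN_jU_k,\qquad V_k:=V(T_{k,k-1}),\qquad U_k:=\bar U_{k-1}V_k,$$

where $\bar U_{k-1}:=U_{k-1}\otimes I$. Note that $T_{j,k}=V_k^T(T_{j,k-1}\otimes I)V_k$. Also, for $k\ge j$ we have $U_k=(U_j\otimes I)U'$ with some isometry $U'$.

Let $S_j$ be multiplication by the $j$th coordinate $s_j$. Let

$$P_j:=I-V(N_j)V(N_j)^T,$$

an orthogonal projection acting on $\mathbb R^n$ and on the $j$th coordinate. The next section uses the following four properties.

U1. The block of $P_j$ in position $(s,s')$ is zero unless $s$ and $s'$ agree outside coordinate $j$ and $|s_j-s_j'|\le1$.

U2. $\|S_jU_k-U_kN_j\|\le2$ for $j\le k$.

U3. $\sum_{j\le k}\|P_jU_k\|^2\le\frac1{100}$.

U4. $\|(I-U_dU_d^T)w\|\le\big(\sum_{j\le d}\|P_jw\|^2\big)^{1/2}+\frac1{10}\|w\|$ for all $w\in H_d$.

Property U1 holds because $g(x-s)g(x-s')=0$ when $|s-s'|\ge2$. For the others we introduce

$$\Lambda_{j,k}:=N_jU_k-U_kT_{j,k},\qquad R_{j,k}:=(T_{j,k-1}\otimes I)V_k-V_kT_{j,k-1}.$$

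The definitions give

$$U_k^T\Lambda_{j,k}=0,\qquad U_k^TN_jN_lU_k=T_{j,k}T_{l,k}+\Lambda_{j,k}^T\Lambda_{l,k},\tag{7}$$

$$\Lambda_{j,k}=(\Lambda_{j,k-1}\otimes I)V_k+\bar U_{k-1}(I-V_kV_k^T)R_{j,k}.\tag{8}$$

We claim that for all $j,l$

$$\|R_{j,k}\|\le\eta_{jk},\qquad\|\Lambda_{j,k}^T\Lambda_{l,k}\|\le\sum_{h\le k}\eta_{jh}\eta_{lh}.\tag{9}$$

We use induction on $k$, starting from $\Lambda_{j,0}=0$. The second bound for $k-1$, together with (7) and (6), gives $\|[T_{j,k-1},T_{k,k-1}]\|\le\eta_{jk}/\kappa$. The first bound for $k$ then follows from (5). Next expand $\Lambda_{j,k}^T\Lambda_{l,k}$ by (8). The cross terms vanish by (7), and the two remaining terms give the second bound for $k$.

To prove U2, observe that $T_{j,k}-T_{j,k-1}=V_k^TR_{j,k}$. Hence $\|T_{j,k}-N_j\|\le\frac1{20}$, and $T_{j,j}=T_{j,j-1}$ because $R_{j,j}=0$. Since $\sum_s(s-x)^2g(x-s)^2\le1$, we have $\|S_jU_j-U_jT_{j,j}\|\le1$. For $k>j$, the matrices $S_jU_k-U_kT_{j,k}$ obey the same recursion (8) as the $\Lambda_{j,k}$. Their norms are therefore at most $1+\frac1{20}$, and U2 follows.

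For the last two properties put $\beta_j:=2\kappa\|\Lambda_{j,j-1}\|$. By (9) and (6) we have $\sum_j\beta_j^2\le\frac1{100}$. Applying (5) with $B=U_{j-1}$ and with $B=U_{j-1}^T$ gives

$$\|V(N_j)U_{j-1}-\bar U_{j-1}V_j\|\le\beta_j/2,\qquad\|V(N_j)^T\bar U_{j-1}-U_{j-1}V_j^T\|\le\beta_j/2.$$

Together these yield

$$\|P_j\bar U_{j-1}-\bar U_{j-1}(I-V_jV_j^T)\|\le\beta_j.\tag{10}$$

Multiplying on the right by $V_j$ shows that $\|P_jU_j\|\le\beta_j$. Thus $\|P_jU_k\|\le\beta_j$ for $k\ge j$, which proves U3.

Finally, $I-U_dU_d^T$ is the telescoping sum of the operators

$$U_{j-1}U_{j-1}^T-U_jU_j^T=\bar U_{j-1}(I-V_jV_j^T)\bar U_{j-1}^T,\qquad j\le d,$$

all extended to $H_d$. By the transpose of (10),

$$\|(I-U_dU_d^T)w\|^2=\sum_{j\le d}\|(I-V_jV_j^T)\bar U_{j-1}^Tw\|^2\le\sum_{j\le d}\big(\|P_jw\|+\beta_j\|w\|\big)^2.$$

This gives U4, which is an approximate form of the Efron–Stein inequality.

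## 4 Exploiting Small Commutators

The grid $\Sigma^d$ has exponentially many points. We will select at most $n$ of them and build a norm-one resolution on those. Write $U:=U_d$. A *box* is a set

$$\Omega(t,\rho):=\{s\in\Sigma^d:\|s-t\|_\infty\le\rho\},$$

and $1_\Omega$ denotes multiplication by the indicator function of $\Omega$. We call a box *heavy* if $\|1_\Omega Uu\|^2\ge\frac9{10}$ for some unit vector $u$.

The main step is to show that separated heavy boxes occupy independent directions of $\mathbb R^n$. Let $\Omega_1,\dots,\Omega_r$ be heavy boxes at mutual distance at least 2, with corresponding vectors $u_i$. Put

$$w_i:=\frac{1_{\Omega_i}Uu_i}{\|1_{\Omega_i}Uu_i\|},\qquad W:=(w_1,\dots,w_r),\qquad B:=U^TW.$$

We claim that

$$\tfrac12I\preceq B^TB\preceq I,\qquad\text{and in particular } r\le n.\tag{11}$$

Fix $i$ and let $v:=Uu_i$. Write $1_{\Omega_i}=\chi_1\cdots\chi_d$, where $\chi_j$ restricts only coordinate $j$. The product $\chi_j'$ of all factors except $\chi_j$ commutes with $P_j$, so

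$$P_j1_{\Omega_i}v=\chi_j'P_jv-P_j\chi_j'(1-\chi_j)v.$$

The functions $\chi_j'(1-\chi_j)$ are indicators of pairwise disjoint sets outside $\Omega_i$. Hence $\sum_j\|\chi_j'(1-\chi_j)v\|^2\le\frac1{10}$, and U3 gives

$$\Big(\sum_{j\le d}\|P_jw_i\|^2\Big)^{1/2}\le\frac{0.1+\sqrt{0.1}}{\sqrt{0.9}}<\frac12.$$

For $i\ne l$ we have $w_i^Tw_l=0$, and U1 gives $(P_jw_i)^TP_jw_l=w_i^TP_jw_l=0$. Thus $W$ is an isometry, and $\sum_j\|P_jWx\|^2\le\frac14\|x\|^2$ for every $x$. By U4 we get $\|(I-UU^T)Wx\|\le0.6\|x\|$. Therefore $\|Bx\|^2\ge0.64\|x\|^2$, which proves (11).

Next we show that there are enough heavy boxes. This is where the second copy of the matrices is used. Call $t\in\Sigma^d$ *good* if $\Omega(t,1)$ is heavy, and write the points of $\Sigma^{2d}$ as pairs $(s,t)$. We claim that for every unit vector $u$, the vector $v:=U_{2d}u$ satisfies

$$\sum_{t\text{ not good}}\|v(\cdot,t)\|^2\le\frac15.\tag{12}$$

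Let $\psi_j$ be the indicator of $|s_j-t_j|\ge2$. Since $N_{d+j}=N_j$, a function in the range of $(I-P_j)(I-P_{d+j})$ takes at $(s,t)$ a value in the range of $g(N_j-s_jI)g(N_j-t_jI)$. Such a function is annihilated by $\psi_j$. It follows that $\|\psi_jv\|\le\|P_jv\|+\|P_{d+j}v\|$, and by U3

$$\sum_{\|s-t\|_\infty\ge2}\|v(s,t)\|^2\le\sum_j\|\psi_jv\|^2\le\frac1{50}.$$

Each slice $v(\cdot,t)$ lies in the range of $U$. If $t$ is not good, at least one tenth of the squared norm of this slice lies outside $\Omega(t,1)$. This proves (12).

We now choose points $t^1,\dots,t^r\in\Sigma^d$ with the following properties.

N1. The boxes $\Omega_i:=\Omega(t^i,2)$ are heavy, and the $t^i$ have mutual distance at least 6.

N2. Every good point is within distance 9 of some $t^i$.

Any maximal set of good points at mutual distance at least 6 will do. The slack in N1 and N2 is for the algorithm given below.

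By N1, (11) applies to the $\Omega_i$. For $j\le d$ let $D_j:=\operatorname{Diag}(t_j^1,\dots,t_j^r)$. The columns of $S_jW-WD_j$ have disjoint supports and norm at most 2. Together with U2 this gives $\|N_jB-BD_j\|\le4$. By (4), the isometry $Q=(q_1,\dots,q_r):=\widehat B$ satisfies

$$\|N_jQ-QD_j\|\le20.\tag{13}$$

Assign each good point to one $t^i$ within distance 9. Let $\Pi_i$ be the projection of $H_{2d}$ onto the coordinates $(s,t)$ with $t$ good and assigned to $t^i$. Put $K:=\sum_i\Pi_iU_{2d}$. By (12) we have $\frac45I\preceq K^TK\preceq I$. Comparing $\sum_it_j^i\Pi_i$ with $S_{d+j}$ and using U2, we find

$$\Big\|\Big(\sum_it_j^i\Pi_i\Big)K-KN_j\Big\|\le9+2=11.$$

The matrices $E_i:=\widehat K^T\Pi_i\widehat K$ satisfy F1 and F2, and by (4)

$$\Big\|\sum_it_j^iE_i-N_j\Big\|\le55.\tag{14}$$

We combine the two constructions by setting

$$F_i:=q_iq_i^T+(I-QQ^T)E_i(I-QQ^T).$$

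These matrices satisfy F1, F2 and F3. Split $N_j-\sum_it_j^iF_i$ into blocks according to the range of $Q$ and its orthogonal complement. By (13) and (14), the diagonal blocks have norm at most 20 and 55, and the off-diagonal blocks have norm at most 20. The whole matrix thus has norm at most 75. By (13) we also have $|q_i^TN_jq_i-t_j^i|\le20$, so

$$\Big\|N_j-\sum_i(q_i^TN_jq_i)F_i\Big\|\le95.$$

Undoing the scaling multiplies this bound by $\kappa\sqrt{80\gamma}$. Together with Section 2 this establishes our main result, with $C=850\kappa$. We have not tried to make this constant small.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $M_0,\dots,M_m$ be any real symmetric matrices of order $n$, and define $\gamma$ by (1). Then there is a norm-one resolution $F_1,\dots,F_r$, with $r\le n$ and orthonormal vectors $q_i$ as in F3, such that*

$$a_{ji}:=q_i^TM_jq_i\quad\text{and}\quad M_j':=\sum_ia_{ji}F_i\quad\text{satisfy}\quad\|M_j-M_j'\|\le C\sqrt\gamma\quad(0\le j\le m).$$

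*For every $b$, the programs (SDP-P) and (SDP-D) with data $M_j'$ are equivalent to (LP-P) and (LP-D). If both are feasible, they have optimal solutions of the form (3) and no duality gap.*

The same LP also approximates the unperturbed program. Put $\delta:=C\sqrt\gamma$. Since $a_{ji}=q_i^TM_jq_i$, the LP is exactly (SDP-P) restricted to the matrices $X$ in (3). Moreover $|\langle M_j-M_j',X\rangle|\le\delta\operatorname{tr}X$ for $X\succeq0$, and the slack matrices of $y$ for the two families differ in norm by at most $\delta(1+\|y\|_1)$. With the identity $b^Ty-\langle M_0,X\rangle=\langle X,Z\rangle$ for feasible $X$, this gives the following statement.

**Corollary 2** *For the original data $M_j$ and every $b$, the LP of Theorem 1 has these properties.*

*(a) Each feasible $x$ gives a feasible $X=\sum_ix_iq_iq_i^T$ of the same value.*

*(b) Each feasible $X$ gives an $x\ge0$ with $\|Ax-b\|_\infty\le\delta\operatorname{tr}X$ and $|c^Tx-\langle M_0,X\rangle|\le\delta\operatorname{tr}X$.*

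*(c) If $y$ is optimal for (LP-D) and every feasible $X$ has trace at most $\tau$, then the value of (SDP-P) lies between $b^Ty$ and $b^Ty+\delta\tau(1+\|y\|_1)$.*

The spaces $H_k$ are large, but one never has to work in them to find the LP. For $\gamma=0$ a simultaneous diagonalization suffices. Otherwise scale as before and put $g_k(s):=g(T_{k,k-1}-sI)$, which is nonzero for at most $2n$ integers $s$. Then

$$T_{j,k}=\sum_sg_k(s)T_{j,k-1}g_k(s),\qquad(Uu)(s_1,\dots,s_d)=g_1(s_1)\cdots g_d(s_d)u.$$

For a box $\Omega$ with sides $I_1,\dots,I_d$, we obtain $U^T1_\Omega U$ from $Y=I$ by applying the maps $Y\mapsto\sum_{s\in I_k}g_k(s)Yg_k(s)$ for $k=1,\dots,d$. Its largest eigenvalue $\lambda$ decides whether $\Omega$ is heavy. If we take a corresponding unit eigenvector as $u_i$, the $i$th column of $B$ is $\sqrt\lambda\,u_i$. So the $q_i$ can be computed once the $t^i$ are known.

To find the $t^i$ with failure probability at most $p$, draw $\lceil2n\ln(n/p)\rceil$ independent points from the distribution $\|g_1(s_1)\cdots g_d(s_d)\|_F^2/n$. This can be done one coordinate at a time, because the marginal of the first $k$ coordinates is $\|g_1(s_1)\cdots g_k(s_k)\|_F^2/n$. Keep the samples $s$ for which $\Omega(s,2)$ is heavy, and select among them a maximal set at mutual distance at least 6. This set satisfies N1.

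For N2, fix a maximal set $\mathcal N$ of good points at mutual distance at least 4. By (11) it has at most $n$ elements. Each box $\Omega=\Omega(t,1)$ with $t\in\mathcal N$ has probability $\operatorname{tr}(U^T1_\Omega U)/n\ge9/(10n)$. With probability at least $1-p$, every such box therefore contains a sample $s$. This sample is kept, since $\Omega(s,2)\supseteq\Omega(t,1)$. Every good point is then within distance $3+1+5=9$ of a selected point, as N2 requires.

**Proposition 3** *For $0<p<1$, the vectors $q_i$ and the LP of Theorem 1 can be found with probability at least $1-p$ in a number of steps polynomial in $n$, $m$ and $\log(1/p)$. A step is an exact real operation, an evaluation of $g$, a spectral decomposition of order at most $n$, or the drawing of a uniform random number.*

## 5 The Hamming Scheme and a Lower Bound

We finally show that the order of the error in Theorem 1 cannot be improved, even when the constraint matrices are diagonal. Consider the set

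$$\mathcal R:=\{(\langle M_0,X\rangle,\dots,\langle M_m,X\rangle):X\succeq0,\ \operatorname{tr}X=1\}.$$

For a family of the form (2), this set is the convex hull of the $r$ columns $(a_{0i},\dots,a_{mi})$. If the $M_j$ are within $\delta$ of such a family, then $\mathcal R$ is within Hausdorff distance $\delta$ of that hull, in the maximum norm. We bound this distance from below for any $r$ points, using the familiar volume argument for approximation by polytopes.

Let $m\ge2$ and $n=2^m$, and index rows and columns by $\{-1,1\}^m$. For $j\ge1$ let $M_j$ be the diagonal matrix of $j$th coordinates, and let $\Phi_j$ be the permutation matrix that flips coordinate $j$. Put

$$M_0:=\frac1m\sum_j\Phi_j,$$

the normalized distance-one matrix of the Hamming scheme. The matrix $\Phi_j$ anticommutes with $M_j$ and commutes with the other diagonal matrices. Hence $\|[M_0,M_j]\|=2/m$ and $\gamma=2$.

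The matrices $\Phi_j+y_jM_j$ act on different tensor factors and have eigenvalues $\pm\sqrt{1+y_j^2}$. The support function of $\mathcal R$ in the direction $(1,y/m)$ is therefore

$$h(y)=\lambda_{\max}\Big(M_0+\frac1m\sum_jy_jM_j\Big)=\frac1m\sum_j\sqrt{1+y_j^2}.$$

Suppose that the convex hull of $r$ points is within distance $\delta$ of $\mathcal R$. For $y\in[-1,1]^m$ we have $\|(1,y/m)\|_1\le2$. So there are affine functions $\ell_1,\dots,\ell_r$ with $|h-\max_i\ell_i|\le2\delta$ on this cube. The Hessian of $h$ is at least $I/(3m)$ there. If the same $\ell_i$ attains the maximum at $y$ and at $y'$, then

$$\frac{\|y-y'\|^2}{24m}\le\frac{h(y)+h(y')}2-h\Big(\frac{y+y'}2\Big)\le4\delta.$$

The cube is thus covered by $r$ balls of radius $\rho=\sqrt{96m\delta}$. Each has volume at most $(2\pi e\rho^2/m)^{m/2}\le(1640\,\delta)^{m/2}$. Comparing with the volume $2^m$ of the cube gives $\delta\ge r^{-2/m}/410$. For $r\le n^k$ this is at least $4^{-k}/410$. Multiplying all matrices by $\sqrt{m\varepsilon/2}$ yields the following bound.

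**Theorem 4** *For every $m\ge2$ and $\varepsilon>0$ there are real symmetric matrices $M_0,\dots,M_m$ of order $n=2^m$, with commutators of norm at most $\varepsilon$ and with $\gamma=m\varepsilon$, such that the following holds for all $k\ge1$. Every polytope with at most $n^k$ vertices has Hausdorff distance at least $4^{-k}\sqrt{m\varepsilon}/600$ from $\mathcal R$ in the maximum norm.*

The case $k=1$ shows that Theorem 1 is optimal in the worst case, up to the value of $C$. The lower bound counts columns of programs of the form (LP-P), and does not cover extended formulations with additional constraints. In this example $\gamma$ equals the first term in (1). We do not know whether the second term can be dropped from Theorem 1.
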